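# A NEARLY QUADRATIC ALGORITHM FOR THE DIRECTED CHINESE POSTMAN PROBLEM WITH REAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—A postman in a network of one-way streets must travel along every street and return to the starting point as cheaply as possible. Known methods for deciding which streets to repeat either scan the network many times, or have running times that grow with the precision of the street lengths. This paper gives a randomized method with neither drawback. On a dense network its expected running time is within logarithmic factors of the time needed to read the input.

**Abstract**—Lin and Zhao solve the directed Chinese Postman Problem on a strongly connected network with $n$ nodes and $m$ arcs in time $O(kn^2)$, where $k$ can be as large as $m-n+1$. We replace $k$ by a power of $\log m$. For arbitrary nonnegative real weights, a Las Vegas algorithm finds the optimal number of traversals of each arc, and an optimal dual solution, in expected time $O(m+n^2\log^{O(1)}m)$. The weights are only added, subtracted and compared. The best published worst-case bounds that are independent of the weights are of order at least $nm$. The algorithm calls Wice's recent integer flow algorithm on sparse samples of the network. It extends to several postmen sharing a depot.

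## 1. INTRODUCTION

The Chinese Postman Problem (CPP), introduced by Kwan [1], asks for a cheapest closed walk that uses every arc. In a directed network it suffices to decide how often each arc is used, since the walk is then an Euler tour.

Edmonds and Johnson [2] treat this as a minimum cost flow problem, and Beltrami and Bodin [3] as a transportation problem. Lin and Zhao [4] work on the original network. They make $k\le m-n+1$ shortest path computations, each costing $O(n^2)$. The scaling methods of Edmonds and Karp [5] and Orlin [6] give $O(n\log m\,(m+n\log n))$ and $O(n\log n\,(m+n\log n))$. Up to logarithmic factors, these are the best published worst-case bounds known to us for arbitrary weights. On dense networks they are at least cubic in $n$.

Much more is known for integer weights [7–9], and Wice [10] has recently obtained nearly linear expected time. All these bounds grow with the number of digits in the weights. That dependence has been removed, in almost linear time, for shortest paths with negative weights [11]. The result does not cover flows.

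We show that the directed CPP with nonnegative real weights can be solved in expected time $O(m+n^2\log^{O(1)}m)$. For dense networks this is optimal apart from the logarithmic factor. That factor is large, and there is no gain over [6] when $m=O(n)$. The bound relies on the preprint [10], used as a black box. The output consists of the traversal numbers, because the walk itself may have length of order $nm$.

Several ingredients come from earlier work.

- Solving a sample and favoring the violated constraints is Clarkson's method [12].
- Rounding weights at their largest relevant scale goes back to Tardos [13].
- Our measure of progress is a combinatorial analogue of Vaidya's volumetric barrier [14], smoothed by random perturbation as in [15].
- The growth of dual slacks is used in a related way in [16].
- Expander decompositions are used to sample arcs and detect changes in [8] and [17].

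The new parts are a sampling inequality that holds for all potentials simultaneously, a step rule that makes progress whatever the scales of the weights, and a search for large reduced weights that allows exact cancellation among real numbers.

Section 2 gives the formulations and Section 3 the algorithm. Section 4 states the propositions that establish correctness and bound the number of iterations. Section 5 gives the running time and the extension to several postmen. The propositions are proved in the Appendix.

## 2. FORMULATIONS AND THE OPTIMALITY CONDITIONS

Let $N(V,A)$ be strongly connected, with $V=\{1,\dots,n\}$ and $n\ge2$. Each arc $e$ has a real weight $d(e)\ge0$ and must be traversed at least $r(e)$ times, where $r(e)$ is an integer between $1$ and $W$. The ordinary CPP has $W=1$. The problem is

$$\text{Min}\ \sum_{e\in A}d(e)f(e)\quad\text{such that $f$ is an integral circulation and } f\ge r. \tag{P}$$

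Given node potentials $p$, the *reduced weight* of $e=(i,j)$ is $R(e)=d(e)+p(i)-p(j)$. The dual problem is

$$\text{Max}\ \sum_{e\in A}r(e)R(e)\quad\text{such that } R\ge0. \tag{DP}$$

By complementary slackness, a feasible $f$ and potentials $p$ are both optimal exactly when

$$R(e)\ge0\ \text{ for all } e,\qquad R(e)=0\ \text{ whenever } f(e)>r(e). \tag{OC}$$

Let $E$ contain one cheapest arc from $i$ to $j$ for each pair $i\ne j$ that has such an arc. Then $|E|<n^2$, and the extra traversals $f-r$ may be confined to $E$. They form a nonnegative flow with net outflow $b(i)$ at node $i$. Here $b(i)$ is the total requirement of the arcs entering $i$ minus that of the arcs leaving $i$.

We remove degeneracy by a standard perturbation:

$$b'(1)=nb(1)-(n-1),\qquad b'(i)=nb(i)+1\quad(i\ne1).$$

Let (P′) be the problem of finding a cheapest nonnegative flow on $E$ with net outflows $b'$. For every nonempty proper subset $Y$ of $V$,

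$$0<|b'(Y)-nb(Y)|<n. \tag{1}$$

Hence $b'(Y)\ne0$, and every feasible flow of (P′) has a connected spanning support. Fix a basic optimal solution $x^*$. It is integral, and its support is a spanning tree $T^*$. Consequently the optimal potentials of (P′) are exactly those with $R=0$ on $T^*$.

These potentials also solve (DP). Indeed, let $x$ be the integral flow on $T^*$ with net outflows $b$. By (1), $|x^*(e)-nx(e)|<n$ for every arc, so $x\ge0$. Thus $f=r+x$ satisfies (OC). Once the potentials are known, an optimal $f$ is obtained from one feasible flow computation on the arcs of $E$ with $R=0$.

Let $M=2^h$ be the least power of two that is at least $\big(100(n+\sum_i|b(i)|)\big)^4$. Then $h=O(\log mW)$ and $\sum_e x^*(e)\le M$. The notation $\tilde O$ hides factors $h^{O(1)}$. We assume $n\ge h$, since otherwise the method of [5] solves (P′) in time $h^{O(1)}$.

Additions, subtractions and comparisons of real numbers have unit cost. So do random bits and operations on $O(h)$-bit integers.

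## 3. ALGORITHM FOR THE DIRECTED CPP

Every arc $e\in E$ carries an integer *level* $\ell(e)$ between $0$ and $L=4h^2$. A high level records that the arc has often had a large reduced weight. An arc is *live* if $\ell(e)<L$. Its *unit* is

$$g(e)=2^{\lfloor \ell(e)/h\rfloor}\le M^4.$$

The levels define a random spanning tree. Draw independent integers $U(e)$ uniformly from $\{1,\dots,M\}$. Ignoring directions, let $T$ be the minimum spanning tree of $E$ for the lengths $X(e)=2^{\ell(e)}U(e)$, with ties broken by a fixed order of the arcs. Put

$$\tau(e)=\Pr[e\in T],\qquad \nu(e)=\tau(e)+1/n.$$

An arc $e'$ on the path of $T$ between the ends of $e$ has $X(e')\le X(e)$, and so $\ell(e')\le\ell(e)+h$. Therefore, for every possible tree,

$$g(e')\le2g(e)\quad\text{for each $e'$ on the tree path between the ends of $e$.} \tag{2}$$

Integer flow problems are solved by the following result.

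**Fact 1** (Wice [10, Theorem 2.1]). *Consider a network with $n$ nodes, $m$ arcs, and integer capacities, costs and supplies of absolute value at most $C$. In expected time $O((n+m)\log^{O(1)}(n+C))$ one can either certify infeasibility, or find an integral minimum cost flow and integral node prices certifying its optimality.*

**Procedure SOLVE$(T,H')$.** The input is a spanning tree $T$ and a strongly connected spanning arc set $H'\subseteq E$. The output is a set of potentials, with reduced weights $R$, and a number $\alpha\ge0$.

(a) Compute the potentials whose reduced weights $\hat R$ vanish on $T$.

(b) Find the least $\Delta\ge0$ such that $\hat R\ge-\Delta$ on $H'$ and the outflows $b'$ can be routed on $\{e\in H':\hat R(e)\le\Delta\}$. If $\Delta=0$, return $R=\hat R$ and $\alpha=0$.

(c) Put $\alpha=\Delta/M^5$ and $\delta=\alpha/(4M)$. Find optimal prices $y$ for routing $b'$ on $H'$ with the integer costs
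$$c(e)=\big\lceil\min\{\hat R(e),n\Delta\}/\delta\big\rceil .$$
Return $\alpha$ and the potentials whose reduced weights are $R(i,j)=\hat R(i,j)+\delta(y(i)-y(j))$.

The main algorithm follows. One pass through Steps 2–5 is an *iteration*.

**Step 1:** *Set all levels to $0$. Choose a strongly connected spanning set $H_0\subseteq E$ of at most $2n$ arcs.*

The union of an in-tree and an out-tree with a common root will do.

**Step 2:** *Draw $T$. Draw a sample $H$ containing each live arc independently, with probability at least $\min\{1,K\nu(e)\}$, where $K=10^6h^3$.*

**Step 3:** *Call SOLVE$(T,H\cup H_0)$, obtaining $R_1$ and $\alpha_1$. Compute*

$$\beta_1=\max\Big\{\alpha_1,\ \max_{e\text{ live}}\frac{-2R_1(e)}{g(e)}\Big\}. \tag{3}$$

If $\beta_1>\alpha_1$, the first arc in the fixed order that attains the maximum is the *blocking arc*.

**Step 4:** *If there is a blocking arc, add it to $H\cup H_0$ and repeat Step 3 once, obtaining $R_2,\alpha_2,\beta_2$. Otherwise let these equal $R_1,\alpha_1,\beta_1$. If $\beta_1=0$ or $\beta_2=0$, stop and return the corresponding potentials.*

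When the algorithm does not stop, define on the live arcs

$$\rho_1(e)=\frac{R_1(e)}{\beta_1g(e)},\qquad \rho_2(e)=\frac{R_2(e)}{\beta_2g(e)}.$$

By (3), both are at least $-1/2$.

**Step 5:** *Let $\rho$ be $\rho_1$ or $\rho_2$, each with probability $1/2$. Draw $\theta$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. Raise by one the level of every live arc with $\rho(e)\ge\theta+1/M$. Lower by one the level of every live arc with $2\rho(e)<-\theta$, unless that level is $0$. Go to Step 2.*

Write $\rho^+$ and $\rho^-$ for the positive and negative parts of $\rho$. Given $\rho$, a live arc satisfies

$$\begin{aligned}\min\{1,\rho^+\}-1/M&\le\Pr[\text{raised}]\le\min\{1,\rho^+\},\\ 2\rho^-&\le\Pr[\text{lowered}]\le2\rho^-+1/M,\end{aligned}\tag{4}$$

except that an arc of level $0$ is never lowered.

As an illustration, take arcs $(1,2)$ and $(2,3)$ of weight 2, an arc $(1,3)$ of weight 1, and three parallel arcs $(3,1)$ of weights 2, 3 and 4. Then $b'=(1,1,-2)$. Let $H_0$ be the cycle 1–2–3–1 and let $T=\{(1,3),(2,3)\}$. Pretend that $H$ is empty, although the real sample would contain all of so small a network.

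The first call gives $p=(0,2,4)$ and $R_1(1,3)=-3$, so $(1,3)$ is the blocking arc. The second call finds $\Delta=0$ and returns $p=(0,-1,1)$, and the algorithm stops. The optimal tour repeats $(1,3)$ once. Its cost, 15, is the sum of the reduced weights.

## 4. FURTHER DISCUSSION OF THE ALGORITHM

The potentials returned by SOLVE need not be feasible for (DP). Their value lies in the second assertion below.

**Proposition 1**

*The output of SOLVE$(T,H')$ has the following properties.*

*(a) $R(e)\ge-\alpha/(4M)$ for all $e\in H'$.*

*(b) $\sum_eR(e)x^*(e)\le0$.*

*(c) If $\alpha>0$, then $|R(e)-\hat R(e)|\ge\Delta/2$ for some $e\in H'$.*

*The procedure takes expected time $\tilde O(|H'|)$.*

**Definition 1**

The levels are *sound* if every arc of $T^*$ has level below $3h^2$. For the analysis, a *run* ends when the algorithm stops, when the levels cease to be sound, or after $M$ iterations.

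With sound levels, an arc of level $L$ is longer under $X$ than every arc of $T^*$. Hence $T$ contains only live arcs.

**Proposition 2**

*A run ends with unsound levels with probability at most $1/M$. If the algorithm stops during a run, it returns the optimal potentials of (P′).*

**Definition 2**

For a vector $\rho$ on the live arcs, put

$$S(\rho)=\sum_e\tau(e)\min\{1,|\rho(e)|\},\qquad Q(\rho)=\sum_e\min\{1,|\rho(e)|\}.$$

The quantity $S$ measures the progress of a step, and $Q$ its cost. The next proposition shows that lowered levels undo only a small part of that progress.

**Proposition 3**

*Fix sound levels. With probability at least $1-M^{-3}$, the sample $H$ has the following property. For all potentials and all $\beta>0$, if $\rho=R/(\beta g)$ is at least $-1/2$ on the live arcs and $R\ge-\beta/(4M)$ on $H$, then*

$$\sum_{e\text{ live}}\nu(e)\rho^-(e)\le10^{-4}\big(S(\rho)+1\big). \tag{5}$$

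By Proposition 1(a), this applies to both $\rho_1$ and $\rho_2$.

**Proposition 4**

*Fix sound levels. With probability at least $9/10$, the tree $T$ is such that, for every $H$, either the algorithm stops or $S(\rho_1)+S(\rho_2)\ge1/16$.*

**Proposition 5**

*The expected number of iterations in a run is at most $1200nh^2$. The expected sum over the run of $Q(\rho_1)+Q(\rho_2)$ is $O(n^2h^2)$, and so is the expected number of level changes.*

None of these bounds depends on the weights.

## 5. COMPLEXITY ANALYSIS AND THE ALGORITHM EXTENSION

Steps 2, 3 and 5 cannot afford to examine all of $E$. To avoid this we use two known results.

An undirected multigraph, with loops allowed, is a *$\phi$-expander* if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. A loop adds one to a degree.

**Fact 2** (Saranurak and Wang [18, Theorems 1.2 and 1.3]).

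*(a) With high probability, in time $O(\phi^{-1}m\log^4m)$, the nodes of a graph with $m$ edges can be partitioned into sets inducing $\phi$-expanders, with $O(\phi m\log^3m)$ edges between different sets.*

*(b) Suppose a $\phi$-expander with $m$ edges undergoes at most $\phi m/10$ deletions. In amortized time $O(\phi^{-2}\log m)$ per deletion, one can deterministically maintain a growing set of pruned nodes whose degree sum after $t$ deletions is at most $8t/\phi$. The remaining nodes induce a $\phi/6$-expander when their edges to pruned nodes are turned into loops.*

**Fact 3** (Karger [19]). *There is a constant $C$ with the following property. Suppose a multigraph has at most $M$ nodes and every cut has at least $c$ edges. If each edge is kept independently with probability at least $\min\{1,Ch/c\}$, the result is connected with probability at least $1-M^{-5}$.*

The next two propositions assume that the calls of Fact 2(a) succeed.

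**Proposition 6**

*Over a run, Step 2 can be implemented in expected time $\tilde O(n^2)$, plus $\tilde O(n)$ per iteration, plus $\tilde O(1)$ per level change. The expected size of $H$ is $\tilde O(n)$. In each iteration, the computed tree differs from $T$ with probability at most $M^{-4}$.*

**Proposition 7**

*Over a run, the maxima in (3) and the arcs that change level in Step 5 can be found exactly. The expected time is $\tilde O(n^2)$, plus $\tilde O(n+Q(\rho_1)+Q(\rho_2))$ per iteration, plus $\tilde O(1)$ per level change.*

**Theorem 1**

*Let a strongly connected network have $n$ nodes, $m$ arcs, nonnegative real weights, and integer requirements between $1$ and $W$. A randomized algorithm always returns optimal solutions of (P) and (DP), in expected time*

$$O\big(m+n^2\log^{O(1)}(mW)\big).$$

*It applies only additions, subtractions and comparisons to the weights. In particular, the directed CPP can be solved in expected time $O(m+n^2\log^{O(1)}m)$.*

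*Proof.* Forming $E$ and $b$ takes time $O(m+n^2)$.

Consider first an ideal run, in which all calls of Fact 2(a) succeed and every computed tree equals $T$. By Propositions 2 and 5 and Markov's inequality, it returns the optimal potentials with probability at least

$$1-1/M-1200nh^2/M\ge0.99.$$

By Propositions 1, 5, 6 and 7, its expected time is at most some $B=\tilde O(n^2)$.

Abort the actual algorithm after time $10B$ or after $M$ iterations. Until then it makes $n^{O(1)}$ calls of Fact 2(a), because $h\le n$. Each call is on a graph with at least $n$ edges, so its failure probability can be made an arbitrarily small inverse power of $n$. The actual and ideal runs can therefore be coupled to agree until the abort with probability at least $0.9$. An attempt thus succeeds with probability more than $1/2$.

After an attempt that stops, check that $R\ge0$ on $E$, and use Fact 1 to route $b$ on the arcs of $E$ with $R=0$. This takes expected time $\tilde O(n^2)$. If both succeed, (OC) holds. Otherwise, or after an abort, start again.

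Finally, every call of SOLVE starts afresh from $d$. Hence all real numbers handled are linear combinations of the input weights with dyadic coefficients of $O(h)$ bits. They can be stored multiplied by a fixed power of two. A product with an $O(h)$-bit integer takes $O(h)$ additions, and the ceilings in SOLVE are found by binary search. The quotients in Steps 3–5 are only compared, which is done by cross-multiplication. ∎

The algorithm extends to $q$ postmen who share a depot. Each makes a nonempty closed walk through the depot, the walks together cover all arcs, and the total weight is minimized.

As in [4], split the depot into a node receiving its entering arcs and a node emitting its leaving arcs. Join the first to the second by an arc of weight $0$ and requirement $q$. The new network is strongly connected. Any $q$ covering walks give a feasible solution of (P) with the same cost. Conversely, an Euler tour of a feasible solution uses the new arc at least $q$ times, and so can be cut into $q$ such walks. Theorem 1 therefore gives the optimal total traversal numbers in expected time $O(m+n^2\log^{O(1)}(mq))$.

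The proof uses nothing about $b$ except that it is integral and sums to zero. It therefore also solves any uncapacitated transshipment problem on a strongly connected network with nonnegative real weights and integer supplies. The expected time is $O(m)+\tilde O(n^2)$.

## 6. SUMMARY

For the directed CPP with nonnegative real weights, the factor $k$ in the bound $O(kn^2)$ has been replaced by a power of $\log m$, in expectation. The algorithm makes an expected $\tilde O(n)$ iterations. Each solves a rounded problem on a sparse sample, and the remaining arcs are examined only $\tilde O(n^2)$ times in all. Nearly linear time with real weights on sparse networks is not obtained here, nor is a deterministic version.

## APPENDIX

### Proof of Proposition 1

For any potentials, $\sum_eR(e)x(e)-\sum_ed(e)x(e)$ has the same value for all feasible flows $x$ of (P′). Since $x^*$ is optimal, (b) follows if some feasible flow uses only arcs with $R\le0$. When $\Delta=0$, both this and (a) hold by the definition of $\Delta$.

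Suppose $\Delta>0$, and put $\Lambda=\Delta/\delta=4M^6$. Then $-\Lambda\le c\le n\Lambda$. Call an arc *clipped* if $\hat R(e)>n\Delta$. Such an arc has $c(e)=n\Lambda$.

A simple directed cycle containing a clipped arc has positive cost under $c$. Any other directed cycle has cost at least its weight divided by $\delta$, which is nonnegative. So the integer problem has an acyclic optimal flow $\bar x$.

This flow uses no clipped arc. To see this, let $x^0$ be a feasible flow on the arcs with $\hat R\le\Delta$. If $\bar x$ used a clipped arc, a conformal decomposition of $x^0-\bar x$ would contain a simple cycle decreasing the flow on that arc. Every other arc of the cycle contributes at most $\Lambda$ to its cost. The cycle would cost at most $-n\Lambda+(n-1)\Lambda<0$, contradicting optimality.

Apply Fact 1 with all capacities equal to $M$. The flow $\bar x$ is below capacity on every arc, so the returned prices satisfy $c(i,j)+y(i)-y(j)\ge0$ on $H'$, with equality on the support of $\bar x$. That support is connected and spanning, so all price differences are $M^{O(1)}$.

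Every arc of $H'$ has $\hat R>\delta(c-1)$, which gives $R>-\delta$ and proves (a). On the support of $\bar x$ we have $\hat R\le\delta c$, which gives $R\le0$ and proves (b).

For (c), the minimality of $\Delta$ leaves two possibilities.

- Some $e\in H'$ has $\hat R(e)=-\Delta$. For this arc, $R(e)>-\delta$.
- No feasible flow uses only arcs of $H'$ with $\hat R<\Delta$. Then $\bar x$ uses an arc with $\hat R(e)\ge\Delta$, and this arc has $R(e)\le0$.

In either case $|R(e)-\hat R(e)|\ge\Delta-\delta\ge\Delta/2$.

The number $\Delta$ is $0$ or one of the values $|\hat R(e)|$. It is found by sorting and binary search, using $O(h)$ calls of Fact 1. All integers involved are $M^{O(1)}$, and the time bound follows. ∎

### Proof of Proposition 2

Put

$$s(\ell)=\sum_{0\le t<\ell}2^{\lfloor t/h\rfloor},\qquad Z=\sum_ex^*(e)\,s(\ell(e)).$$

Raising an arc increases $s(\ell(e))$ by $g(e)$. Lowering it decreases $s(\ell(e))$ by at least $g(e)/2$.

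Condition on the vector $\rho=R/(\beta g)$ chosen in Step 5. By (4), the expected increase of $s(\ell(e))$ is at most $g(e)\rho(e)=R(e)/\beta$ for a live arc of positive level. At level $0$ it is at most $R(e)/\beta+1/2$, because $g(e)=1$ and $\rho(e)\ge-1/2$.

With sound levels all arcs of $T^*$ are live. Proposition 1(b) then bounds the expected increase of $Z$ by $\frac12\sum_ex^*(e)\le M/2$. Initially $Z=0$, so its expectation at the end of the run is at most $M^2/2$. Unsound levels imply $Z\ge s(3h^2)\ge M^3/2$. Markov's inequality proves the first assertion.

If the algorithm stops, (3) gives $R\ge0$ on the live arcs, and hence on $T^*$. Proposition 1(b) forces $R=0$ on $T^*$. This characterizes the optimal potentials. ∎

### Proof of Proposition 3

We construct a small family of arc sets that does not depend on $H$. We then show that the significantly negative arcs are covered by members of the family that miss $H$.

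By Carathéodory's theorem, $\tau$ is a convex combination of the incidence vectors of at most $n^2$ possible trees. Fix these trees. Choose one of them, with tree-reduced weights $\hat R$. Choose also an integer $u$ with $0\le u<4h$, and a subset $J$ of the arcs of the tree.

For real numbers $t$ and $t_{e'}$ ($e'\in J$), consider the set

$$D=\Big\{e\text{ live}:\ g(e)=2^u,\ \ \hat R(e)+\sum_{e'\in J}\epsilon(e,e')\,t_{e'}<-t\Big\}. \tag{6}$$

Here $\epsilon(e,e')$ is $1$, $-1$ or $0$ according as the tree path from the tail of $e$ to its head uses $e'$ forwards, backwards or not at all.

As the $|J|+1$ real parameters vary, $D$ is determined by the signs of $|E|$ or fewer affine functions. These have at most $(2|E|+1)^{|J|+1}\le M^{|J|+1}$ sign patterns. The tree and $u$ can be chosen in at most $4hn^2\le M$ ways. So for a given size of $J$ there are at most $M^{2|J|+2}$ sets (6).

A fixed set $D$ misses $H$ with probability at most $\exp(-K\nu(D))$. By a union bound, with probability at least $1-nM^{-4}\ge1-M^{-3}$, every set (6) that misses $H$ satisfies

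$$\nu(D)\le(2|J|+6)h/K. \tag{7}$$

Assume this event. Take $R$ and $\beta$ as in the proposition, and write $S=S(\rho)$. By averaging, one of the fixed trees satisfies

$$\sum_{e'\text{ in the tree}}\min\{1,|\rho(e')|\}\le S.$$

For this tree, write $R(i,j)=\hat R(i,j)+z(i)-z(j)$. On its arcs, $z(i)-z(j)=R(i,j)$.

Fix $u$ and $\eta\in[1/M,1]$, and put $a=\eta\beta2^u/3$. Round $z$ down to a uniformly shifted grid of spacing $a$, obtaining $\tilde z$. Let $J$ consist of the tree arcs of unit at most $2^{u+1}$ whose ends receive different values. A tree arc $e'$ of unit at most $2^{u+1}$ belongs to $J$ with probability

$$\min\{1,|R(e')|/a\}\le(6/\eta)\min\{1,|\rho(e')|\}.$$

Hence some shift gives $|J|\le6S/\eta$. Use that shift.

The number $\tilde R(i,j)=\hat R(i,j)+\tilde z(i)-\tilde z(j)$ differs from $R(i,j)$ by less than $a$. By (2), the set

$$D=\{e\text{ live}:g(e)=2^u,\ \tilde R(e)<-2a\}$$

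has the form (6). It contains every live arc of unit $2^u$ with $\rho(e)\le-\eta$, because such an arc has $R(e)\le-3a$. It misses $H$, because its members have $R(e)<-a<-\beta/(4M)$.

Applying (7) and summing over $u$ gives

$$\nu\{e:\rho(e)\le-\eta\}\le4h^2(12S/\eta+6)/K.$$

Integrate over $\eta\in[1/M,1]$, and use $\nu(E)\le2n$ for smaller $\eta$. The result is

$$\sum_e\nu(e)\rho^-(e)\le48h^3(S+1)/K+2n/M\le10^{-4}(S+1).\qquad∎$$

### Proof of Proposition 4

Minimize $\max_{e\in E\setminus F}|R(e)|$ over all potentials and all sets $F\subseteq E$ with $\tau(F)\le1/10$. For each $F$ this is a linear program, so the minimum $\gamma$ is attained. Fix an optimal $F$.

With probability at least $9/10$, the tree $T$ misses $F$. Assume that it does. The value $\hat R(e)$ is the signed weight of the fundamental cycle of $e$, which can be evaluated with the optimizing potentials. Hence

$$|\hat R(e)|\le n\gamma\qquad(e\in E\setminus F). \tag{8}$$

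We claim that every call of SOLVE with $\Delta>0$ returns reduced weights satisfying

$$\tau\{e:|R(e)|\ge\Delta/(8n^2)\}\ge1/10. \tag{9}$$

If $\gamma\ge\Delta/(8n^2)$, this follows from the minimality of $\gamma$.

Otherwise write $R(i,j)-\hat R(i,j)=z(i)-z(j)$. By Proposition 1(c), the values of $z$ have range at least $\Delta/2$. Two consecutive values therefore differ by at least $\Delta/(2n)$. The cut between them meets every spanning tree, so its total $\tau$ is at least $1$. By (8), its arcs outside $F$ have $|R(e)|\ge\Delta/(2n)-\Delta/(8n)$. These arcs have total $\tau$ at least $9/10$, and (9) follows.

Suppose the algorithm does not stop. We have $\alpha g(e)\le\Delta/M\le\Delta/(8n^2)$. So if $\beta_1=\alpha_1$, then (9) gives $S(\rho_1)\ge1/10$. The same holds for the second solution.

It remains to treat the case $\beta_1>\alpha_1$ and $\beta_2>\alpha_2$. Put $\beta=\max\{\beta_1,\beta_2\}$. We show that some live arc $e$ satisfies

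$$|R_1(e)-R_2(e)|\ge\beta g(e)/8. \tag{10}$$

- If $\beta_2\le2\beta_1$, take the blocking arc of the first call. It has $R_1(e)=-\beta_1g(e)/2$. It belongs to the input of the second call, so $R_2(e)\ge-\beta_1/(2M)$.
- If $\beta_2>2\beta_1$, take an arc with $R_2(e)=-\beta_2g(e)/2$. By (3), it has $R_1(e)\ge-\beta_1g(e)/2$.

Now $R_1-R_2$ is a difference of potentials. In any possible tree, it therefore adds up along the path between the ends of $e$. By (2) and (10), the sum of $|\rho_1|+|\rho_2|$ over that path is at least $1/16$. This remains true when each term is truncated at $1$. Averaging over the tree gives $S(\rho_1)+S(\rho_2)\ge1/16$. ∎

### Proof of Proposition 5

Define

$$\Phi(\ell)=\mathbb E\sum_{e\in T}\log_2X(e).$$

Then $0\le\Phi\le n(L+h)\le5nh^2$.

Let $\ell'$ be the levels after Step 5, with tree $T'$ and probabilities $\tau'$. Use the same numbers $U(e)$ for both trees. The tree $T$ minimizes the sum of the $\log_2X(e)$. Comparing it with $T'$ gives

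$$\Phi(\ell')-\Phi(\ell)\ge\sum_e\tau'(e)\big(\ell'(e)-\ell(e)\big). \tag{11}$$

To compare $\tau'$ with $\tau$, fix an arc $e$ and all the numbers $U$ except $U(e)$. Let $\xi$ be the minimum, over paths between the ends of $e$ that avoid $e$, of the largest length $X$ on the path. Put $\xi=\infty$ if there is no such path.

The arc belongs to $T$ if $X(e)<\xi$, and does not if $X(e)>\xi$. Its conditional probability of belonging to $T$ is therefore within $1/M$ of $\min\{1,\xi2^{-\ell(e)}/M\}$. Step 5 changes $\xi2^{-\ell(e)}$ by a factor of at most $4$. Hence

$$\tau(e)/4-5/M\le\tau'(e)\le4\tau(e)+5/M. \tag{12}$$

Write $S=S(\rho)$ and $S^-=\sum_e\tau(e)\rho^-(e)$ for the vector chosen in Step 5. Set both to $0$ in an iteration that stops. By (4), (11) and (12), the expected increase of $\Phi$, given $\rho$, is at least

$$S/4-9S^--10n^2/M.$$

Inequality (5) gives $S^-\le10^{-4}(S+1)$, except with probability $M^{-3}$. In the exceptional case $S^-\le n$. Thus, conditionally on the earlier iterations,

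$$\mathbb E[\text{increase of }\Phi]\ge\mathbb E[S]/5-10^{-3}. \tag{13}$$

Under the same conditioning, Proposition 4 gives

$$\mathbb E[S]+\Pr[\text{stop}]/32\ge0.9/32. \tag{14}$$

Let $I\le M$ be the number of iterations, and let $\Sigma$ be the sum of $S$ over the run. Summing (13) and (14) yields

$$5nh^2\ge\mathbb E\Sigma/5-10^{-3}\,\mathbb EI,\qquad \mathbb E\Sigma\ge(0.9\,\mathbb EI-1)/32.$$

It follows that $\mathbb EI\le1200nh^2$ and $\mathbb E\Sigma=O(nh^2)$.

Split $Q(\rho)=Q^++Q^-$ according to the sign of $\rho(e)$. Since $\nu\ge1/n$, inequality (5) gives $Q^-\le n(S+1)$. In the exceptional case $Q^-\le n^2$. So the expected sum of $Q^-$ over the run is $O(n^2h^2)$. By (4), the expected number of lowerings has the same bound.

The number of raisings is at most $|E|L$ plus the number of lowerings, so its expectation is also $O(n^2h^2)$. By (4) again, so is the expected sum of $Q^+$. Finally, given $\rho_1$ and $\rho_2$, the expectation of $Q(\rho)$ is $(Q(\rho_1)+Q(\rho_2))/2$. ∎

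### Proof of Proposition 6

We first describe a way of storing arcs that is also used for Proposition 7. Directions are ignored.

*Pieces.* Let $F$ be a set of arcs of one level. If $|F|<n$, make each arc a piece by itself. Otherwise attach $\mu=\lfloor|F|/n\rfloor$ loops to every node. Apply Fact 2(a), with $\phi$ a sufficiently small constant multiple of $h^{-3}$, so that at most $|F|/2$ arcs join different parts. The arcs inside each part, if there are any, form a piece. Repeat on the remaining arcs.

There are $O(h)$ repetitions, and the total time is $\tilde O(|F|+n)$. The pieces have $O(nh)$ nodes in all, counted with multiplicity. Each piece is a $\phi$-expander, with or without its loops.

*Groups.* The live arcs are kept in groups. When a group is built, it is split by level and then into pieces. Initially all arcs form one unnumbered group. An arc whose level changes leaves its piece and, if still live, joins a waiting list. Other arcs may be sent to that list as described below.

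At the end of iteration $t$, let $2^j$ be the largest power of two dividing $t$. Build a new group $j$ from the waiting arcs and the current members of groups $0,\dots,j-1$, and discard those groups.

At most $h+2$ groups exist at any time, so all pieces together have $\tilde O(n)$ nodes. Each visit to the waiting list causes an arc to take part in at most $h+1$ builds. Building therefore costs $\tilde O(n^2)$ at the start, $\tilde O(n)$ per iteration, and $\tilde O(1)$ per visit to the list.

*Pruning.* When an arc leaves a piece that was built with loops, apply Fact 2(b) and send the arcs at newly pruned nodes to the waiting list. When the permitted number of deletions is exceeded, send the whole piece there. This causes $O(1/\phi)$ visits per level change, amortized.

The $\mu$ loops at a node are never deleted. Hence every cut of a current piece has at least $\phi\mu/6$ arcs.

*Sampling.* Give each such piece the rate $\pi=\min\{1,6Ch/(\phi\mu)\}$, rounded up to a multiple of $1/M$. Give the single-arc pieces the rate $1$. One repetition of the decomposition contributes $O(h|F|/(\phi\mu))+1=\tilde O(n)$ to the sum of the rates over all arcs. So the whole sum is $\tilde O(n)$.

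To draw $T$, generate in each piece only the arcs with $U(e)\le\pi M$, together with their values $U(e)$. Geometric skips [20] do this in total expected time $\tilde O(n)$. Return the minimum spanning tree of the generated arcs.

By Fact 3, the generated arcs of every piece connect that piece, except with total probability $M^{-4}$. In that event every omitted arc is strictly the longest arc on some cycle, since the arcs of a piece have equal levels. The returned tree is then $T$.

The same argument shows that $\tau(e)\le\pi+M^{-4}$ for an arc in a piece of rate $\pi$. Draw $H$ with fresh random bits, using in each piece the probability $\min\{1,K(\pi+2/n)\}$ rounded up to a multiple of $1/M$. This meets the requirement of Step 2. The expected size of $H$ and the expected time to draw it are $\tilde O(n)$. ∎

### Proof of Proposition 7

Keep a second system of groups and pieces, with its own random bits and without pruning. Its answers will be exact, and ties are broken by the fixed order. The sequence of levels, potentials and thresholds in the run is therefore independent of these bits. We condition on that entire sequence.

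*Walks.* In a newly built piece, without its loops, consider the lazy random walk. The piece is a $\phi$-expander. By the conductance bound on mixing [21], there is a length $\lambda=O(h/\phi^2)$ after which the walk, from any start, is at each node with at least half of that node's stationary probability.

Choose a root from the stationary distribution. For each node $v$, draw a walk $P_v$ of $\lambda$ steps from $v$, conditioned to end at the root. Averaged over the root, any given walk is drawn with at most twice its unconditioned probability.

The walks are drawn from a table giving the probability of being at the root after each number of steps. Building the table and drawing the walks take time $\tilde O(1)$ per arc. The table is computed from nonnegative numbers without subtraction. Floating-point arithmetic with $O(h)$-bit mantissas therefore increases the probability of a walk by at most a further factor $2$.

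For an arc $e=(i,j)$ of the piece, let $C_e$ be the closed walk formed by $P_i$ reversed, then $e$, then $P_j$. The *load* of an arc $e'$ is the number of arcs $e$ for which $C_e$ uses $e'$. By stationarity, unconditioned walks satisfy

$$\sum_v\deg(v)\Pr[\text{the walk from $v$ uses }e']\le\lambda.$$

Hence

$$\mathbb E[\text{load of }e']\le4\lambda+1. \tag{15}$$

This holds conditionally on the sequence of the run and on everything that happened before the walks were drawn.

*Updates.* When an arc $e'$ changes level, consider every existing piece that contained $e'$ when it was built. From each, send to the waiting list all current members $e$ for which $C_e$ uses $e'$, except that an arc reaching level $L$ is simply removed. These members are found by storing with $e'$ the nodes whose walks use it.

There is at most one such piece in each group, and the lifetime of a group depends only on the iteration numbers. By (15), a level change causes $\tilde O(1)$ expected visits to the waiting list. Those visits do not remove any further arcs. Moreover, for every current member $e$ of a piece, all arcs of $C_e$ are live and have the same level as $e$.

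*Keys.* Let square brackets denote signed sums along a walk. For $e=(i,j)$, we have $R[C_e]=d[C_e]$, and so

$$R(e)=d[C_e]+R[P_i]-R[P_j].$$

Define the *key*

$$\kappa(e)=\max\big\{|d[C_e]|,\ |R[P_i]|,\ |R[P_j]|\big\}\big/g(e).$$

Then

$$\frac{|R(e)|}{3g(e)}\le\kappa(e)\le(2\lambda+1)\max_{e'\in C_e}\frac{|R(e')|}{g(e')}. \tag{16}$$

Store the arcs of each piece sorted by $|d[C_e]|$, which does not depend on the potentials. Given potentials, all the numbers

$$R[P_v]=d[P_v]+p(v)-p(\text{root})$$

are computed in total time $\tilde O(n)$. A heap containing these nodes and the heads of the sorted lists then enumerates the live arcs in nonincreasing order of key. Each arc is met at most three times, so the cost is $\tilde O(1)$ per arc enumerated.

By (15) and (16), for any $z\ge0$ determined by the run, the expected number of arcs with key at least $z$ is

$$\tilde O\Big(\big|\{e'\text{ live}:\ |R(e')|/g(e')\ge z/(2\lambda+1)\}\big|\Big). \tag{17}$$

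*The maximum in (3).* Enumerate the arcs while maintaining the current value of the maximum, starting from $\alpha$. Stop when the next key is less than one sixth of that value.

By (16), no omitted arc attains the maximum. Any arc attaining the final value $\beta$ has key at least $\beta/6$, so only arcs with key at least $\beta/6$ are enumerated. By (17), their expected number is $\tilde O(Q(\rho_1))$ for the first call and $\tilde O(Q(\rho_2))$ for the second. In the one iteration that stops, we use the trivial bound $n^2$.

*Step 5.* Every arc that changes level has $|\rho(e)|\ge\theta/2$, and hence key at least $\beta\theta/6$. Enumerate the arcs down to that key and test each one directly.

An arc $e'$ is counted in (17) only if $\theta\le6(2\lambda+1)|\rho(e')|$. Over the choice of $\theta$, this has probability at most

$$6(2\lambda+1)\min\{1,|\rho(e')|\}+1/M.$$

The expected number of arcs enumerated is therefore $\tilde O(Q(\rho)+1)$. Adding the costs of building and updating the groups completes the proof. ∎
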